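# Random transmission times remove Brockett's obstruction in network control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network control system (NCS), the plant holds each control value until the next one arrives. Randomness in the arrival times is known to reduce the variance of some linear loops. We show that for nonlinear plants it can decide whether a continuous controller exists at all. We consider smooth, forward complete plants whose only source of noise is a sequence of i.i.d. transmission intervals. We seek a continuous, memoryless, time-invariant state feedback under which the origin is stable in probability and attracts every initial state almost surely.

Our first result concerns driftless bracket-generating plants with independent input fields and fewer inputs than states. For intervals of finite mean, such a feedback exists **if and only if the intervals are not constant**. Two possible interval lengths suffice, however close they are. Our second result concerns atomless intervals and control-affine plants with arbitrary drift and two everywhere independent input fields. Such a feedback then exists whenever any causal controller stabilizes the plant over the same network, using small inputs near the origin.

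## I. INTRODUCTION

When a feedback loop is closed over a shared network, control updates reach the plant at random times. This randomness is usually treated as an imperfection to be tolerated. There are exact stabilization tests for linear plants under Poisson sampling [3], and results showing that nonlinear loops keep their behavior under sufficiently fast random sampling [4], [5]. There is also evidence that timing noise can be useful. Kushner and Tobias [2] reported loops that are stabilized by jitter. Soltani and Singh [1] computed the moments of a linear NCS with a static gain and renewal transmissions, and found regimes in which noisier timing lowers the variance. They proposed nonlinear plants as a next step. These benefits were observed for a given controller, which leaves a basic question. Can random timing achieve something that periodic timing cannot, however the period and the continuous feedback law are chosen?

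Nonholonomic plants, such as wheeled vehicles, are a natural test. They are controllable, yet by Brockett's theorem no continuous static feedback stabilizes them [6], [7], and the obstruction has a discrete-time counterpart [8]. The established remedies enlarge the class of controllers. Coron uses time-varying feedback [9]. Clarke, Ledyaev, Sontag and Subbotin use discontinuous feedback with sampling [10]; see also [11], [12]. Closest to the present work, Nishimura, Tanaka, Wakasa and Yamashita stabilize Brockett's integrator by injecting a designed white noise into its input [13].

Here the controller stays continuous, static and deterministic. Timing noise is much weaker than injected noise, since it only changes how far the state travels along a path that the feedback has already selected. We prove that it nevertheless removes the obstruction, for every nonconstant interval law of finite mean and every bracket-generating driftless plant with independent input fields. For atomless laws, we also characterize continuous static stabilizability of plants with drift, under a connectedness condition on the inputs. To our knowledge both results are new.

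Section II sets up the model and Section III states the results. Section IV gives an explicit controller and a counterexample, and Section V concludes. Proofs of the general results are in the Appendix.

## II. STOCHASTIC CONTROL OF NONLINEAR SYSTEMS

The state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ obey
$$\dot x=f(x,u),\qquad f(0,0)=0, \tag{1}$$
where $f$ is $C^\infty$. Throughout, we assume forward completeness: the solution $\varphi(t,x,u)$ with constant input $u$ exists for all $t\ge0$. We write $X=\mathbb R^n\setminus\{0\}$, and $\langle\cdot\rangle$ denotes expectation.

Transmissions occur at times $0=t_0<t_1<\cdots$. The intervals $T_s=t_s-t_{s-1}$ are independent copies of a random variable $T$ with values in $(0,\infty)$. The input is held at a value $u_s$ on $[t_s,t_{s+1})$, so $x_s=x(t_s)$ satisfies
$$x_{s+1}=\varphi(T_{s+1},x_s,u_s). \tag{2}$$
We call one transition of (2) a *step*. This is the architecture of [1] with a nonlinear plant. We omit disturbance and channel noise in order to isolate the effect of timing.

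The control objective has two parts.

- **(A)** For every $x_0$, $x(t)\to0$ almost surely.
- **(S)** For every $\varepsilon>0$ there is $\delta>0$ such that $|x_0|<\delta$ implies
$$\mathbb P\Big(\sup_{t\ge0}\max(|x(t)|,|u(t)|)<\varepsilon\Big)\ge1-\varepsilon .$$

A *continuous stabilizer* is a continuous map $k:\mathbb R^n\to\mathbb R^m$, with $k(0)=0$, such that $u_s=k(x_s)$ achieves (A) and (S).

The plant is *stabilizable over the network* if each $x_0$ can be assigned some causal controller so that (A) and (S) hold. Such a controller may choose $u_s$ as any measurable function of $T_1,\dots,T_s$ and an independent random seed. Discontinuous, time-varying, dynamic and randomized controllers are all included.

## III. STABILIZATION OF NCS

### A. Nonholonomic plants

Consider first
$$\dot x=G(x)u,\qquad \operatorname{rank}G(x)=m<n\quad\text{for all }x. \tag{3}$$
The plant is *bracket generating* if the columns of $G$ and their iterated Lie brackets span $\mathbb R^n$ at every point.

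**Theorem 1.** *Let (3) be bracket generating and let $\langle T\rangle<\infty$. A continuous stabilizer exists if and only if $T$ is not almost surely constant. In that case it can be chosen $C^\infty$ on $X$. If $T$ is also bounded, it can moreover be chosen so that $\langle|x(t)|^q\rangle\to0$ for every $x_0$ and every $q>0$.*

Necessity is Brockett's obstruction in sampled form, and is checked in Appendix B. Sufficiency is proved in Appendices C and D. The feedback depends on the law of $T$, but no minimum transmission rate is needed.

For example, take the unicycle $\dot x=(u_1\cos x_3,\,u_1\sin x_3,\,u_2)$. Send updates periodically over a link that drops packets independently, and hold the last value received. A continuous stabilizer exists for every loss probability in $(0,1)$. None exists for a perfect link.

### B. Plants with drift

Call a pair $(x,u)$ *moving* if $f(x,u)\ne0$. We use the following condition.

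- **(H)** For every $x\in X$ and $r>0$, the set $\{u:|u|<r,\ f(x,u)\neq0\}$ is connected and dense in the ball $\{|u|<r\}$.

**Theorem 2.** *Suppose that (H) holds and that the law of $T$ has no atoms. Then (1) has a continuous stabilizer if and only if*

1. *it is stabilizable over the network, and*
2. *some continuous $k_0$ with $k_0(0)=0$ satisfies $f(x,k_0(x))\ne0$ for all $x\in X$.*

*The stabilizer can be chosen $C^\infty$ on $X$.*

The proof is in Appendix E and requires no moment of $T$. Under these assumptions, the only remaining topological obstruction is that every continuous feedback might create a second equilibrium. For a large class of plants this cannot happen.

**Corollary.** *Let $f(x,u)=f_0(x)+G(x)u$, where the first two columns $g_1,g_2$ of $G$ are linearly independent everywhere. Let $T$ have no atoms. If the plant is stabilizable over the network, it has a continuous stabilizer.*

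Indeed, the solutions $u$ of $f(x,u)=0$ form an empty set or an affine subspace of codimension at least two. This gives (H). The feedback $k_0=(|x|^2-g_1^\top f_0/|g_1|^2)e_1$, where $e_1$ is the first basis vector, gives $g_1^\top f=|x|^2|g_1|^2$. This verifies condition 2.

### C. Control design from a Lyapunov inequality

Both constructions select good inputs on small cells and interpolate across thin layers, where the input may point in a wrong direction. The interpolation never stops the plant, and random timing then carries the state out of the layers. If $T$ has no atoms, one step suffices with high probability. If $T$ takes only two values, both successors of a state could lie in layers again. Appendix D arranges the cells so that escape remains possible.

To verify stability we group steps into *rounds*. A round from $x\in X$ consists of an almost surely finite stopping index $N\ge1$ and a *failure* event $F$ determined by $T_1,\dots,T_N$. Both depend measurably on $x$.

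**Lemma 1.** *Let $k$ be continuous with $k(0)=0$. Let $V\ge0$ be a Borel function that vanishes and is continuous at $0$, is bounded away from zero outside each neighborhood of $0$, and tends to infinity with $|x|$. Put $b=2(1+V)^2$. Suppose that every $x\in X$ has a round satisfying*
$$\langle V(x_N)\mathbf 1_{F^c}\rangle+b(x)\,\mathbb P(F)\le V(x)-\beta(x), \tag{4}$$
*where $\beta>0$ is bounded away from zero on compact subsets of $X$. Suppose also that on $F^c$ we have $|x(t)|\le\omega(x)$ throughout the round, where $\omega(x)\to0$ as $x\to0$. Then $k$ is a continuous stabilizer.*

The proof is in Appendix A.

## IV. EXAMPLES

### A. Control design for Brockett's integrator

With $z,u\in\mathbb C$ and $y\in\mathbb R$, consider
$$\dot z=u,\qquad \dot y=\operatorname{Im}(\bar zu).$$
One step gives $z^+=z+Tu$ and $y^+=y+T\operatorname{Im}(\bar zu)$. Assume that $T$ has no atoms and $\langle T^4\rangle<\infty$. This covers the gamma and log-normal intervals used in [1]. Define
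$$r=|z|,\qquad \varrho=(r^4+y^2)^{1/4},\qquad A=\frac{r^3}{\varrho^3}-\frac12+\mathrm i\,\frac{ry}{2\varrho^3}.$$
The function $A$ never vanishes. By homogeneity, $|A|$ lies between two positive constants.

Let $\Sigma=\{e^{(1+\mathrm i)t}:t\in\mathbb R\}\cup\{0\}$. Off this spiral, let $\theta$ be the branch of $\arg z$ with $\log r<\theta<\log r+2\pi$. Set
$$k(z,y)=-c\varrho A\,e^{\mathrm i\xi\theta},\qquad \xi=\min\Big(1,\frac{\operatorname{dist}(z,\Sigma)}{\varepsilon \varrho}\Big), \tag{5}$$
with $\xi\theta=0$ on $\Sigma$ and $k(0,0)=0$. This feedback is continuous, because $\operatorname{dist}(z,\Sigma)\le r$ and $r\log r\to0$ as $r\to0$.

### B. Moments of the closed loop

We show that for small $c>0$, and then small $\varepsilon>0$, there are $C<\infty$ and $q<1$ such that
$$\langle|z_s|^4+y_s^2\rangle\le Cq^s\,(|z_0|^4+y_0^2) \tag{6}$$
for every initial state.

Take $V=\varrho-r/2$, so that $\varrho/2\le V\le \varrho$, and let $B=\{\operatorname{dist}(z,\Sigma)\le\varepsilon \varrho\}$. The scalings $(z,y,u)\mapsto(\lambda z,|\lambda|^2y,\lambda u)$ with $\lambda\in\Sigma\setminus\{0\}$ preserve the plant and $B$. It therefore suffices to prove each estimate below at $\varrho=1$.

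Off $B$, the input is $-cAe^{\mathrm i\theta}$. Smoothness of $\varrho$ and the bound $|z+Tu|\ge r+T\operatorname{Re}(e^{-\mathrm i\theta}u)$ give
$$V^+\le V-cT|A|^2+C(cT)^2$$
for small $cT$. For every $T$, and any phase of the input, $V^+\le C(1+cT)$. Hence, off $B$,
$$(V^+)^4\le V^4-cT/C+C\big((cT)^2+(cT)^4\big).$$
Fix $c$ small enough that $\langle(V^+)^4\rangle\le(1-\gamma)V^4$ off $B$, for some $\gamma\in(0,1)$. Everywhere we have $\langle(V^+)^4\rangle\le CV^4$.

Now consider the compact set of triples $(z,y,u)$ with $\varrho=1$ and $|u|=c|A|$. On it, $\langle(V^+)^4\mathbf 1_B(z^+,y^+)\rangle$ is upper semicontinuous. It decreases to zero with $\varepsilon$, because a line meets $\Sigma$ in a countable set. By Dini's theorem it is at most $\eta V^4$, where $\eta\to0$ as $\varepsilon\to0$. Thus $a_s=\langle V(z_s,y_s)^4\rangle$ satisfies
$$a_{s+1}\le(1-\gamma)a_s+C\eta\,a_{s-1}.$$
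Taking $C\eta<\gamma$ proves (6).

During a step, $\varrho\le C(1+T_{s+1})\varrho_s$. Summing fourth moments over the steps gives (A) and (S). In particular, the mean and covariance at transmission times decay geometrically.

### C. A single-input example

Condition (H) cannot be dropped from Theorem 2. Consider the circles of Artstein [15],
$$\dot z=\frac{z^2u}{1+|z|^2},\qquad z\in\mathbb C,\quad u\in\mathbb R.$$
Here $\frac{d}{dt}(1/z)=-u/(1+|z|^2)$. One of the constant inputs $\pm|z_0|$ therefore makes $|z|$ decrease to zero, which gives condition 1. Condition 2 holds with $k_0=|z|^2$. A continuous stabilizer, however, would have constant sign on $\mathbb C\setminus\{0\}$. It would then drive one real half-axis away from the origin, whatever the timing.

## V. CONCLUSION

For bracket-generating plants of the form (3) and intervals of finite mean, periodic transmission is the only renewal timing that rules out a continuous static stabilizer. For atomless timing and control-affine plants with two everywhere independent input fields, continuous static feedback stabilizes every plant that is stabilizable over the network.

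The general constructions give no useful convergence rate, and their interpolation layers can be very thin. We have not treated robustness to the disturbances and channel noise of [1]. We also leave open whether the feedback can be Lipschitz at the origin, and whether a deterministic nonuniform schedule can replace randomness.

## APPENDIX

Auxiliary symbols are local to each part.

### A. Proof of Lemma 1

Run rounds one after another. At the origin, where the state stays forever, use one-step rounds without failure and set $\beta(0)=0$.

The function $\psi(v)=v/(2+2v)$ is concave and satisfies $v\psi'(v)\le\psi(v)$ and $b\,\psi'(V)=1$. Write $V=V(x)$ and $q=\mathbb P(F)$. The tangent-line bound and (4) give
$$\langle\psi(V(x_N))\mathbf 1_{F^c}\rangle+q\le(1-q)\psi(V)+\psi'(V)\,q\,(V-b)+q\le\psi(V).$$
So the process equal to $\psi(V)$ at the ends of rounds, and to $1$ after a failure, is a supermartingale. Consequently
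$$\mathbb P(\text{some round fails})\le\psi(V(x_0))\le\tfrac12 .$$

By (4), the process equal to $V$ at the ends of rounds, and to $0$ after a failure, is also a supermartingale. It exceeds a level $v$ with probability at most $V(x_0)/v$. These two bounds, the condition on $\omega$ and continuity of $k$ give (S).

The expected sum of $\beta$ over the rounds up to the first failure is at most $V(x_0)$. Hence, almost surely on the event of no failure, the endpoints of rounds are bounded and visit each compact subset of $X$ finitely often. They tend to zero, and so does $x(t)$.

Convergence thus has probability at least $1/2$ from every state. By the Markov property, its conditional probability given $T_1,\dots,T_s$ is at least $1/2$ for all $s$. Lévy's zero–one law gives (A). ∎

### B. Proof of Theorem 1: constant intervals

We use Horn's fixed point theorem [16]. Let $S_0\subset S_1\subset S_2$ be convex, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Let $P$ be continuous on $S_2$. Suppose that, for some $M$, $P^j(S_1)\subset S_2$ for $1\le j<M$ and $P^j(S_1)\subset S_0$ for $M\le j<2M$. Then $P$ has a fixed point in $S_0$.

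Suppose $T\equiv\tau$ and $k$ is a continuous stabilizer. The origin is then asymptotically stable for $P(x)=\varphi(\tau,x,k(x))$, so it attracts a closed ball uniformly. Given a closed ball $S_2$ about $0$, we can therefore choose concentric balls $S_0,S_1$ for which Horn's inclusions hold with a positive margin. They persist under small perturbations of $P$. Take a unit vector $\xi$ orthogonal to the range of $G(0)$. For small $\varepsilon>0$, Horn's theorem applied to $P-\varepsilon\xi$ gives $x\in S_2$ with $P(x)-x=\varepsilon\xi$.

Put $u=k(x)$. Since $G(0)$ is injective, for small $S_2$ we have
$$|P(x)-x-\tau G(0)u|\le\tfrac\tau2|G(0)u| .$$
Taking the inner product with $G(0)u$ forces $u=0$. Then $P(x)=x$, a contradiction. ∎

### C. A descent function

The next lemma is a version of Rifford's Lipschitz control-Lyapunov function [14], built from the inf-convolutions of [10]. We prove the form that we need.

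**Lemma 2.** *Let (3) be bracket generating. There is a continuous $V\ge0$, locally Lipschitz on $X$, with $V(0)=0$ and $V(x)^2\ge e^{2|x|}-1$. There are also a positive continuous function $c$ on $X$ and unit vectors $e(x)\in\mathbb R^m$ such that*
$$V(\varphi(t,x,e(x)))\le V(x)-c(x)t,\qquad 0\le t\le c(x). \tag{7}$$

*Proof.* Take a smooth function $W\ge2e^{2|x|}\|G\|$ and put $\tilde G=G/W$. Let $d(x)$ be the infimum of the times needed to steer $x$ to $0$ under $\dot x=\tilde Gu$, $|u|\le1$. By the Chow–Rashevskii theorem [17], $d$ is finite and continuous. The choice of $W$ gives $d\ge e^{2|x|}-1$.

For $j\in\mathbb Z$, let $K_j=\{4^{j-2}\le d\le4^{j+2}\}$, a compact subset of $X$, and set
$$d_j(x)=\min_y\Big(d(y)+\frac{|x-y|^2}{2a_j^2}\Big).$$
For $x\in K_j$, a minimizer $y$ satisfies $|x-y|^2/(2a_j^2)\le d(x)-d(y)$. As $a_j\to0$, first $|x-y|$ and then both sides of this inequality tend to zero, uniformly on $K_j$. For small $a_j$ we thus have $y\ne0$ and $0.9\,d\le d_j\le d$ on $K_j$.

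Put $\zeta=(x-y)/a_j^2$. For all $z$, minimality gives
$$d(z)\ge d(y)+\zeta^\top(z-y)-\frac{|z-y|^2}{2a_j^2},\qquad d_j(z)\le d_j(x)+\zeta^\top(z-x)+\frac{|z-x|^2}{2a_j^2}. \tag{8}$$
Follow a nearly optimal trajectory from $y$ for a short time $t$. It reaches $z=y+t\tilde G(y)\bar u+O(t^2)$, with $|\bar u|\le1$ and $d(z)\le d(y)-t+t^2$. Letting $t\to0$ in the first inequality gives $|\tilde G(y)^\top\zeta|\ge1$. Since $|x-y||\zeta|\to0$ uniformly as $a_j\to0$, we can fix $a_j$ so that $|\tilde G(x)^\top\zeta|\ge1/2$ on $K_j$.

Define $V_j=2^j+2^{-j}d_j$ and $V(x)=\min\{V_j(x):x\in K_j\}$. Then $1.8\sqrt d\le V\le3\sqrt d$, whereas $V_j\ge3.8\sqrt d$ on $\partial K_j$. So the index $j$ attains the minimum only on a compact subset of the interior of $K_j$. It follows that $V$ is locally a minimum of finitely many Lipschitz functions.

At $x$, use a minimizing index and let $e(x)$ be the direction of $-G(x)^\top\zeta$. The second inequality in (8) gives (7) with a constant that is uniform on compact subsets of $X$. Choose $c$ continuous and below these constants. ∎

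### D. Proof of Theorem 1: random intervals

The feedback makes the state creep along one input field until it enters one of many thin discs. Inside a disc it applies a much larger input in a descent direction.

Bracket generation and $m<n$ force $m\ge2$. Put $g=Ge_1$ and $\nu=g/|g|$. The effect of a step depends only on the product $Tu$.

The law of $T$ has at least two atoms or a nonzero atomless part. It therefore dominates a measure $\pi$ of mass $2p>0$ on some interval $[\tau_1,\tau_2]$, $0<\tau_1<\tau_2$, such that

- $\pi$ has no atoms, or
- $\pi$ has mass $p$ at each endpoint.

Put $\kappa=\tau_1/\tau_2$ and $\chi(t)=\langle T\mathbf 1_{T>t}\rangle$. Then $\chi(t)\to0$ as $t\to\infty$, and
$$\mathbb P(T|u|>r)\le\frac{|u|}{r}\,\chi\Big(\frac r{|u|}\Big). \tag{9}$$

**1) Scales.** A *local constant* means a positive continuous function on $X$. Take $V,c,e(\cdot)$ from Lemma 2. Fix a local constant $a$ with the following property. If $|y-x|\le|x|/4$, then $a(x)\le c(y)$, and $|\varphi(t,y,u)-x|\le|x|/2$ whenever $t|u|\le a(x)$.

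We will choose local constants in the order
$$R\ge1,\qquad D=200+8\|G\|R\tau_2,\qquad \mu,\ \sigma,\ w,\ \delta\in(0,1),$$
with $\delta<\sigma/2$. A last local constant $\lambda_0$ then defines the length scale
$$\ell=\lambda^2,\qquad \lambda(x)=\inf_{y\in X}\big(\lambda_0(y)+|x-y|\big).$$
We write $o(1)$ for a quantity that can be made smaller than any given local constant by decreasing $\lambda_0$. Only finitely many such requirements occur.

The function $\lambda$ is positive, 1-Lipschitz and at most $\lambda_0$. Hence $\ell=o(1)$, and $\ell$ varies by a factor $1+o(1)$ on the ball of radius $5D\ell$ about $x$. The same holds for the earlier local constants, and $G$ and $\nu$ vary by $o(1)$ there. The ball of radius $D\ell$ about $x$ is the *window* of $x$. Quantities without an argument are evaluated at $x$.

**2) Discs.** Take a maximal family of points $\hat z_i\in X$ whose balls of radius $\ell_i/3$ are disjoint. A subscript $i$ on $\ell,\nu,R,D,\mu,\sigma,w,\delta$ means evaluation at $\hat z_i$. Every $y\in X$ is within $\ell(y)$ of this family. By comparing volumes, the number of its points within $r\ell$ of $x$ is bounded in terms of $n$ and $r$, for $r\le4D$.

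We choose centers $z_i=\hat z_i+h_i\ell_i\nu_i$, with $h_i\in[0,1]$, such that
$$\big|\nu^\top\big(z_j-(1-\kappa)z_i-\kappa z_l\big)\big|\ge\mu\ell \tag{10}$$
whenever the three centers lie in the window of $x$ and $i,j,l$ are not all equal.

To do so, choose the $h_i$ one at a time. At stage $i$, consider the nonconstant triples that contain $i$ and otherwise use earlier centers within $3D_i\ell_i$ of $\hat z_i$. Their number is bounded by a local constant. In each, the coefficient of $z_i$ has modulus at least $\min(\kappa,1-\kappa)$. Requiring (10) with $\nu_i$ and $2\mu_i\ell_i$ therefore excludes an interval of values of $h_i$ of length at most $4\mu_i/\min(\kappa,1-\kappa)$. For small $\mu$, these intervals do not cover $[0,1]$. Replacing $\nu_i$ by $\nu$ costs $o(1)\ell$, which proves (10).

Let $\Pi_i$ be the orthogonal projection onto $\nu_i^\perp$, and define
$$Q_i(y)=\frac{|\Pi_i(y-z_i)|^2}{(6\ell_i)^2}+\frac{(\nu_i^\top(y-z_i))^2}{(\mu_i\ell_i/10)^2},\qquad E_i=\{Q_i\le1\},\quad E_i^+=\{Q_i\le4\}.$$
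We call the flat ellipsoids $E_i$ *discs*. Within a window they have three properties.

**(G1)** On $E_i^+$ we have $|\nu^\top(y-z_i)|\le\mu\ell/4$. By (10) with $l=i$, the sets $E_i^+$ are disjoint.

**(G2)** Along a trajectory with constant input $u$,
$$\frac{d^2Q_i}{dt^2}\ge \frac{c_1|u|^2}{\ell^2}$$
for a local constant $c_1$. Indeed, the Hessian of $Q_i$ contributes at least $|Gu|^2/(18\ell_i^2)$. The acceleration contributes at most a local constant times $|u|^2/\ell$.

**(G3)** Put $H=8\ell/|g|$ and let $|y-x|\le D\ell/2$. Before time $H$, the integral curve of $g$ from $y$ spends a time interval of length $\mu\ell/(20|g|)$ in some set $\{Q_i\le1/4\}$. Up to time $H$ it meets at most $N_0$ discs, where $N_0$ depends only on $n$.

For (G3), take $\hat z_i$ within $(1+o(1))\ell$ of $y+4\ell\nu$. The curve is straight up to an error $o(1)\ell$. It crosses the midplane of $E_i$ at a time between $2\ell/|g|$ and $7\ell/|g|$, at distance at most $(1+o(1))\ell$ from $z_i$. Near this crossing, $Q_i\le1/4$ as long as the distance to the midplane is at most $\mu\ell/25$. The bound $N_0$ follows from the volume comparison.

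**3) The feedback.** Using a partition of unity, choose a smooth function $v=(1+o(1))\delta\ell$ on $X$ such that
$$v(y)=\delta_i\ell_i\big(1+\nu_i^\top(y-z_i)\big)\quad\text{on }\{Q_i\le3\}. \tag{11}$$
Outside the discs, set $k=ve_1$. On the *core* $\{Q_i<1-\eta_i\}$, set $k=R_i\ell_i\,e(z_i)$. The widths $0<\eta_i<w_i/2$ will be chosen after $\ell$.

As $Q_i$ decreases from $1$ to $1-\eta_i$, interpolate smoothly in three equal stages:

1. Keep the direction $e_1$ and raise the magnitude to $\sigma_i\ell_i$.
2. Keep this magnitude and turn the direction to $e(z_i)$. This uses $m\ge2$.
3. Keep this direction and raise the magnitude to $R_i\ell_i$.

Then $k$ is smooth on $X$. For small $\lambda_0$ we have $|k|\le2R\ell\le|x|$, so $k$ extends continuously by $k(0)=0$.

Let $\mathcal A=\bigcup_i\{Q_i\le1-\eta_i/3\}$. In the window of $x$, the input off $\mathcal A$ has direction $e_1$ and magnitude in $[\delta\ell/2,2\sigma\ell]$. On $\mathcal A$ its magnitude lies in $[\sigma\ell/2,2R\ell]$.

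**4) Rounds.** A *creep* is the possibly empty sequence of steps taken until the state is in $\mathcal A$. A *jump* is one step from $\mathcal A$. A round from $x$ consists of a creep, a jump, a second creep and a second jump. It ends early in three cases:

- some step has $T|u|>a$, which defines the failure event $F$;
- the sum of $T|u|$ over a creep exceeds $H$;
- the first jump has $T>\tau_2$.

By the choice of $D$, every step of the round starts within $D\ell/2$ of $x$.

Over one creep, $\tau_1\sum|u|\mathbf 1_{T\ge\tau_1}\le H+2\tau_1\ell$. Each step has $T\ge\tau_1$ with conditional probability at least $p$. Hence
$$\Big\langle\sum_{\text{creep}}|u|\Big\rangle\le C_1\ell,\qquad C_1=\frac{8/|g|+2\tau_1}{p\tau_1}. \tag{12}$$
In particular, rounds are almost surely finite.

**Claim.** *There is $p_1>0$, depending only on $n$ and the law of $T$, with the following property. For any $R$, the remaining parameters can be chosen so that every round makes its second jump from a core with probability at least $p_1$.*

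Parts 5–7 prove the claim. The favorable steps used there have $T|u|\le\max(H,2R\ell\tau_2)<a$, so they do not fail.

**5) The first creep.** By (9) and (12), for small $\sigma$ the following holds with probability at least $1/2$: no step of the creep has $T|u|>\mu\ell/(20|g|)$. On this event the creep cannot skip the time interval in (G3). It therefore reaches $\mathcal A$ without ending the round.

**6) The first jump.** Let the jump start at $y\in E_i$ with input $u$. We show that, for small $w$,
$$\pi\big\{t:\ |Q_j(\varphi(t,y,u))-1|\le w\text{ for some }j\big\}\le p. \tag{13}$$
By (G2), each relevant function $t\mapsto Q_j(\varphi(t,y,u))$ has second derivative at least $c_1\sigma^2/4$ on $[0,\tau_2]$.

Suppose $\pi$ has no atoms. Each $j$ contributes at most two intervals, of length at most $8\sqrt{w/(c_1\sigma^2)}$. The number of relevant $j$ is bounded by a local constant. Since the distribution function of $\pi$ is uniformly continuous, (13) follows.

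Suppose $\pi$ has two atoms and (13) is false. Let $j$ and $l$ be the corresponding indices for $y'=\varphi(\tau_1,y,u)$ and $y''=\varphi(\tau_2,y,u)$. We have
$$y'=(1-\kappa)y+\kappa y''+o(1)\ell .$$
By (G1), the left side of (10) is at most $(\mu/2+o(1))\ell$. Thus $i=j=l$. Strong convexity now gives
$$1-w\le Q_i(y')\le(1-\kappa)+\kappa(1+w)-c_1\sigma^2\tau_1(\tau_2-\tau_1)/8,$$
which is false for small $w$. This proves (13).

Consequently, with probability at least $p$, the jump has $T\le\tau_2$ and ends either in a core or at a point where every $Q_j\ge1+w$. In the first case the second creep is empty and we are done.

**7) The second creep.** Let $|y-x|\le D\ell/2$ and $Q_j(y)\ge1+w$ for all $j$. Consider the *free chain* from $y$, which uses $ve_1$ everywhere. It agrees with the true chain up to and including its first visit to a disc. Identify its position with the time $\vartheta$ along the integral curve of $g$ from $y$. A step then takes $\vartheta$ to $\vartheta+Tv(\vartheta)$.

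By (G2) and (G3), the discs meet $[0,H]$ in at most $N_0$ intervals. The gaps between these intervals, and the gap before the first, are at least $\ell$ times a local constant that does not depend on $\delta$. This follows from (G1), from $Q_j(y)\ge1+w$, and from $|\nabla Q_j|=O(1/(\mu\ell))$ on $E_j^+$.

Put $\Delta=\delta\ell$, so that $\Delta/2\le v\le2\Delta$. Since $\langle T\rangle<\infty$, we can fix $L>4\tau_2$, depending only on the law of $T$, with
$$\frac{2/\tau_1+1}{p}\sum_{r=0}^\infty\mathbb P(2T>r+L/2)\le\frac12. \tag{14}$$
Choose $\delta$ so small that $2L\Delta$ is less than the gaps above and less than $\mu\ell/(20|g|)$. Require also that the stretch of length $L\Delta$ before the interval of any disc $E_j$ lies in $\{Q_j\le3\}$.

Let $[\alpha,\alpha']$ be the next interval, and let the chain be at a position at most $\alpha-L\Delta$. We show that, with probability at least
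$$p_2=\tfrac12\,p^{\,2L/\tau_1+1},$$
its first position in $[\alpha,\infty)$ differs from $\alpha$ and $\alpha'$ and is at most $\alpha+2\tau_2\Delta$.

The expected number of visits to an interval of length $\Delta$ is at most $(2/\tau_1+1)/p$. So (14) bounds the probability of skipping $[\alpha-L\Delta,\alpha-L\Delta/2]$. From a point of that interval, at most $2L/\tau_1+1$ steps with $T\in[\tau_1,\tau_2]$ are needed to pass $\alpha$. It remains to make each such step avoid $\alpha$ and $\alpha'$ with conditional probability at least $p$. This is immediate if $\pi$ has no atoms.

If $\pi$ has two atoms, call $\vartheta+\tau_1v(\vartheta)$ and $\vartheta+\tau_2v(\vartheta)$ the successors of $\vartheta$. The pair of successors determines $\vartheta$. Let $Z$ consist of $\alpha$, $\alpha'$ and, if it exists, the point $\vartheta^*$ whose successors are $\alpha$ and $\alpha'$. Suppose that another point $\vartheta\in[\alpha-L\Delta,\alpha)$ had both successors in $Z$. They would be $(\vartheta^*,\alpha)$ or $(\vartheta^*,\alpha')$, and then
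$$\frac{v(\vartheta)}{v(\vartheta^*)}\in\Big\{\frac{\tau_1}{\tau_2-\tau_1},\ \frac{\tau_2}{\tau_2-\tau_1}\Big\}.$$
By (11), this ratio is strictly less than $1$ and equals $1-o(1)$. It therefore takes neither value, so every such point outside $Z$ has a successor outside $Z$. Since $L>4\tau_2$, the interval $[\alpha-L\Delta,\alpha-L\Delta/2]$ misses $Z$. This proves the bound $p_2$.

On this event the chain enters the interior of the disc or passes over it. In the latter case we repeat the argument at the next interval. It cannot pass over the disc given by (G3). Thus, with probability at least $p_2^{N_0}$, its first visit to a disc is at an interior point with $\vartheta<H$.

We now choose the widths. Consider the event that this first visit has $\vartheta<H$ and $Q_j<1-\eta$. For a fixed sequence of intervals, this is an open condition on $(x,y)$. Its probability is therefore lower semicontinuous in $(x,y)$. As $\eta\downarrow0$, it increases to at least $p_2^{N_0}$. When $x$ lies in a shell $2^r\le|x|\le2^{r+1}$, the admissible pairs $(x,y)$ form a compact set. Hence a single $\eta$ makes the probability exceed $p_2^{N_0}/2$ for the whole shell.

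Each disc is relevant to finitely many shells, and we take $\eta_j$ below the corresponding values of $\eta$. The estimates in parts 5 and 6 do not depend on this choice. The claim follows with $p_1=p\,p_2^{N_0}/4$.

**8) The Lyapunov inequality.** There is a local constant $C_2$, depending only on $V$, $G$ and $a$, such that a step that does not fail increases $V$ by at most $C_2T|u|$. We use this bound for creeps and for jumps from the turning stage, where $|u|\le2\ell$.

Every other jump starts within $7\ell$ of a center $z_i$ and has direction $e(z_i)$. Compare it with the trajectory from $z_i$ and apply (7). After enlarging $C_2$, such a jump, if it does not fail, changes $V$ by at most
$$C_2\ell-\tfrac c2\,T|u| .$$

Sum these bounds over the steps that do not fail. Using $V\ge0$, (12) and the claim, we obtain
$$\langle V(x_N)\mathbf 1_{F^c}\rangle\le V(x)+C_3\ell-\tfrac14\,p_1p\,\tau_1c\,R\ell,$$
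where $C_3=C_2\big((2C_1+4)\langle T\rangle+2\big)$. Neither $C_3$ nor $p_1$ depends on $R$ or on the later choices. We may therefore fix $R$ at the outset so that the right side is at most $V(x)-2\ell$.

By (9) and (12),
$$\mathbb P(F)\le\frac{(2C_1+4R)\ell}{a}\,\chi\Big(\frac a{2R\ell}\Big)=o(1)\,\ell .$$
For small $\lambda_0$ this gives $b\,\mathbb P(F)\le\ell$. Lemma 1 applies with $\beta=\ell$ and $\omega(x)=3|x|/2$, so $k$ is a continuous stabilizer.

Finally, suppose $T\le T_{\max}$. Require also $2R\ell T_{\max}<a$, so that no round fails. The maximal inequality in Appendix A and the lower bound on $V$ give
$$\mathbb P\Big(\sup_t|x(t)|>r\Big)\le V(x_0)\,(e^{4r/3}-1)^{-1/2}.$$
All moments of $|x(t)|$ then tend to zero by dominated convergence. ∎

### E. Proof of Theorem 2

A continuous stabilizer itself verifies conditions 1 and 2, since a state with $f(x,k(x))=0$ never moves.

Conversely, assume both conditions. The moving pairs form an open set, so by approximation we may take $k_0$ smooth on $X$. For a step from $x$ with input $u$, write
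$$x^+=\varphi(T,x,u),\qquad \rho=\max\Big(|u|,\ \max_{0\le t\le T}|\varphi(t,x,u)|\Big).$$
Both are continuous in $(x,u,T)$.

**1) Finite-horizon value functions.** Given $0<r'<r''$ and $\beta>0$, let $h(x)$ and $w(\rho)$ be the truncations to $[0,1]$ of $2|x|/r'-1$ and $2-2\rho/r''$. Define $v^0=h$ and
$$v^{N+1}(x)=\min\Big\{h(x),\ \beta+\min_{|u|\le r''}\big\langle1-w(\rho)+w(\rho)v^N(x^+)\big\rangle\Big\}.$$
These functions are continuous with values in $[0,1]$. They are nonincreasing in $N$ and $r''$, and nondecreasing in $\beta$.

Say that a controller *succeeds* if it reaches $|x_s|\le r'/2$ within $N$ steps, with $\rho\le r''/2$ at every step until then. Backward induction shows that, for every causal controller from $x$,
$$v^N(x)\le N\beta+\mathbb P(\text{no success}). \tag{15}$$
For horizon $N$ we use $\beta=N^{-2}$. The resulting functions still decrease with $N$.

For $j\in\mathbb Z$, put
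$$M_j=8+2^{1-j}(1+2^{j+3})^2,\qquad \varepsilon_j=1/(2M_j).$$
We choose radii with $r_0=1$ and $r_{j+1}\ge2r_j$, together with horizons $N_j$. Let $v_j,w_j,\beta_j$ be the objects above for $(r',r'',N)=(r_{j-1},r_{j+1},N_j)$. We require that, for $|x|,|u|\le r_j$,
$$v_j(x)<\varepsilon_j,\qquad |k_0(x)|<r_{j+1},\qquad \mathbb P(\rho\ge r_{j+1})\le\varepsilon_j. \tag{16}$$

For $j=-1,-2,\dots$, choose $r_j$ small given $r_{j+1}$. The last two requirements follow from continuity and $f(0,0)=0$. By (A), (S) and (15), we can also ensure $\lim_Nv^N<\varepsilon_j$ on $\{|x|\le r_j\}$, whatever $r'$ is. Once $r_{j-1}$ is fixed, monotonicity and compactness give a single horizon $N_j$ for this ball.

For $j=0,1,\dots$, (A) and (15) show that $v^N$ decreases pointwise to zero as $N,r''\to\infty$. By Dini's theorem, sufficiently large $r_{j+1}$ and $N_j$ satisfy the first requirement. Enlarging $r_{j+1}$ gives the other two.

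**2) A global Lyapunov function.** Define
$$V_j=2^j(1+M_jv_j),\qquad V(x)=\min\{V_j(x):|x|\le r_{j+1}\},\qquad V(0)=0.$$
On the shell $S_j=\{r_{j-1}<|x|\le r_j\}$ we have
$$2^{j-1}\le V<\tfrac32\,2^j .$$
The minimum there is attained at an index $i\in\{j-1,j\}$, and $v_i(x)<1$ because $M_i\ge8$. On the sphere $|x|=r_j$ we have $v_{j-1}=1$, so $V=V_j$ near that sphere. Hence $V$ is continuous.

Put
$$Y_i(x,u)=2^i\Big(1+M_i\big[1-w_i(\rho)+w_i(\rho)v_i(x^+)\big]\Big).$$
Let $z\in S_j$ have minimizing index $i$. Since $|z|>r_{i-1}$ and $v_i(z)<1$, the second term attains the minimum in the recursion for $v_i(z)$. By monotonicity in $N$, some $|u|\le r_{i+1}$ satisfies
$$\langle Y_i(z,u)\rangle\le V(z)-2^iM_i\beta_i .$$
By (H), we can replace $u$ by a nearby input $u_z$ with $|u_z|<r_{j+1}$ and $(z,u_z)$ moving. By continuity, on a small closed ball $U_z\subset S_j\cup S_{j+1}$ about $z$,
$$\langle Y_i(x,u_z)\rangle\le V(x)-2\cdot2^i\beta_i. \tag{17}$$

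Again by (H), there is a smooth path $\gamma_z$ from $k_0(z)$ to $u_z$ consisting of inputs that are moving at $z$ and have norm less than $r_{j+1}$. Set
$$\Gamma_z(\lambda,x)=\gamma_z(\lambda)+(1-\lambda)(k_0(x)-k_0(z)),\qquad 0\le\lambda\le1.$$
After shrinking $U_z$, these inputs are moving at $x$ and have norm less than $r_{j+1}$, for all $x\in U_z$.

**3) Cells with negligible boundaries.** Let $\mathcal P$ be the space of real polynomials on $\mathbb R^n$ of degree at most $n+m$. For a moving pair $(x,u)$, consider the conditions
$$\frac{d^q}{dt^q}P(\varphi(t,x,u))\Big|_{t=0}=0,\qquad q=0,\dots,n+m. \tag{18}$$
These are $n+m+1$ independent linear conditions on $P\in\mathcal P$, as one sees by testing powers of $y\mapsto f(x,u)^\top(y-x)$. The triples $(x,u,P)$ satisfying them form a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. So for almost every $P$, no moving pair satisfies (18). Such a $P$ has only isolated zeros along every nonconstant trajectory with constant input.

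For each $z$, choose such a polynomial $P_z$ that is negative at $z$ and positive on $\partial U_z$. Let $O_z=\{x\in U_z:P_z(x)<0\}$. Cover each closed shell by finitely many of these sets. This gives a locally finite cover $O_1,O_2,\dots$ of $X$. The set $Z=\bigcup_l\partial O_l$ is closed in $X$. Since $T$ has no atoms,
$$\mathbb P(x^+\in Z)=0\quad\text{for every moving pair }(x,u). \tag{19}$$

As in patchy feedback [11], give priority to earlier sets. The cells $C_l=O_l\setminus\bigcup_{l'<l}\overline{O_{l'}}$ are open and disjoint, and they cover $X\setminus Z$.

**4) The feedback.** Let $\zeta_l$ be a smooth function with values in $[0,1]$ and compact support in $C_l$. Take it equal to $1$ at the points of $C_l$ whose distance from $Z$ is at least $\eta_l$. With $\Gamma_l$ the interpolation belonging to $O_l$, define
$$k(x)=\Gamma_l(\zeta_l(x),x)\ \text{ on }C_l,\qquad k=k_0\ \text{ elsewhere}.$$
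This map is smooth on $X$. It is continuous at $0$, because $|k|<r_{j+1}$ on $S_j$.

Let $B=X\setminus\bigcup_l\{\zeta_l=1\}$ be the interpolation set, and put $\beta_j'=\min_{j-2\le i\le j}2^i\beta_i\le2^j$. We choose the widths $\eta_l$ so that
$$\mathbb P\big(x^+\in B\cap(S_{j-5}\cup\dots\cup S_{j+2})\big)\le2^{-j-6}\beta_j'\qquad(x\in S_j,\ u=k(x)). \tag{20}$$

To see that this is possible, note that the pairs $(x,k(x))$ with $x\in S_j$ lie in a compact set of moving pairs that does not depend on the widths. Consider the probability that $x^+$ lies in the closure of the listed shells and has distance at most $\eta$ from $Z$. It is upper semicontinuous in $(x,u)$. By (19) it decreases to zero with $\eta$, and by Dini's theorem it does so uniformly. Each cell meets at most two shells, so (20) imposes only finitely many upper bounds on each $\eta_l$.

**5) Verification.** Let $\tilde V=2^{j+4}$ on $B\cap S_j$ and $\tilde V=V$ off $B$. We apply Lemma 1 to $\tilde V$, with one-step rounds and $b=2(1+\tilde V)^2$. Fix $x\in S_j$. The event in (20) contributes at most $\beta_j'$ to the expectation of $\tilde V(x^+)$.

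*Suppose $x\notin B$.* Then $k(x)=u_z$ for some $z$, and (17) holds with an index $i\in\{j-2,j-1,j\}$. Let $F=\{\rho\ge r_{i+1}\}$. On $F$ we have $Y_i\ge2^iM_i\ge b(x)$. Off $F$,
$$Y_i\ge V_i(x^+)\ge\max(V(x^+),2^i),$$
which is at least $\tilde V(x^+)$ outside the event in (20). The left side of (4) is therefore at most
$$\langle Y_i\rangle+\beta_j'\le\tilde V(x)-\beta_j' .$$

*Suppose $x\in B$.* Let $F=\{\rho\ge r_{j+2}\}$. By (16),
$$b(x)\,\mathbb P(F)\le2^{j+1}M_{j+1}\varepsilon_{j+1}=2^j .$$
Off $F$ and outside the event in (20), we have $\tilde V(x^+)\le6\cdot2^j$. The left side of (4) is therefore at most $8\cdot2^j\le\tilde V(x)-\beta_j'$.

Lemma 1 applies with $\beta=\beta_j'$ and $\omega=r_{j+2}$ on $S_j$. Hence $k$ is a continuous stabilizer. ∎

## REFERENCES

[1] M. Soltani and A. Singh, "Control design and analysis of a stochastic network control system," arXiv:1704.00236, 2017.

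[2] H. J. Kushner and L. Tobias, "On the stability of randomly sampled systems," *IEEE Trans. Automat. Control*, vol. 14, 1969.

[3] D. Denardi Huff, M. Fiacchini and J. M. Gomes da Silva Jr., "Necessary and sufficient convex condition for the stabilization of linear sampled-data systems under Poisson sampling process," *IEEE Control Systems Letters*, vol. 6, 2022.

[4] A. Tanwani, D. Chatterjee and D. Liberzon, "Stabilization of deterministic control systems under random sampling: overview and recent developments," in *Uncertainty in Complex Networked Systems*, Birkhäuser, 2018.

[5] S. R. Iyer and V. Kumar, "Fast random sampling and small noise analysis for stochastic control models," arXiv:2603.16399, 2026.

[6] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[7] J. Zabczyk, "Some comments on stabilizability," *Appl. Math. Optim.*, vol. 19, 1989.

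[8] W. Lin and C. I. Byrnes, "Design of discrete-time nonlinear control systems via smooth feedback," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[9] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[10] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[11] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[12] I. Karafyllis and C. Kravaris, "Robust global stabilizability by means of sampled-data control with positive sampling rate," arXiv:0711.3072, 2007.

[13] Y. Nishimura, K. Tanaka, Y. Wakasa and Y. Yamashita, "Stochastic asymptotic stabilizers for deterministic input-affine systems based on stochastic control Lyapunov functions," arXiv:1112.5808, 2011.

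[14] L. Rifford, "Existence of Lipschitz and semiconcave control-Lyapunov functions," *SIAM J. Control Optim.*, vol. 39, 2000.

[15] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, vol. 7, 1983.

[16] W. A. Horn, "Some fixed point theorems for compact maps and flows in Banach spaces," *Trans. Amer. Math. Soc.*, vol. 149, 1970.

[17] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*, American Mathematical Society, 2002.
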